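# Biharmonic *k*-Means and its Higher-Order Variants: Tight Bounds on Sparsity and Cluster Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Black, Lin, Wong, and Nayyeri (2024) proposed clustering a graph by running $k$-means on its biharmonic or $k$-harmonic embedding. We determine how good the optimal solutions of this objective are in the worst case, for every fixed exponent $k>1$ and every fixed number of clusters $c\ge3$. Suppose an unweighted bounded-degree graph on $n$ vertices can be partitioned into $c$ clusters of sparsity at most $\rho$. We prove that the optimal $k$-means clusters have sparsity $O(\min\{1,(n^{k-1}\rho^k)^{1/(k+1)}\})$, and we construct matching examples. The worst-case approximation ratio on these graphs is therefore of order $n^{k/(k+1)}$. We also show that $c$ expanders of linear size are approximately recovered when they are joined by $o(n^{1/k})$ edges, while $O(n^{1/k})$ edges can force a cluster of constant size. Finally, the sparsity guarantee extends to arbitrary edge weights exactly when $k\le2$, so the biharmonic distance is the last member of the family that has one.

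## 1 Introduction

A common way to cluster a graph is to choose a Euclidean distance on its vertices and then apply $k$-means. One family of candidates comes from the pseudoinverse $L^+$ of the graph Laplacian. The ***k-harmonic distance*** between vertices $s$ and $t$ is
$$H^{(k)}_{st}=\sqrt{(1_s-1_t)^T(L^+)^k(1_s-1_t)}.$$
For $k=1$ this is the square root of the ***effective resistance***. For $k=2$ it is the ***biharmonic distance*** of Lipman et al. (2010).

Black et al. (2024) related the biharmonic distance of edges to sparse cuts. For example, they showed that in an unweighted graph, a cut edge separating $S$ from $T$ has squared biharmonic distance $|S||T|/n$. On this basis they proposed biharmonic and $k$-harmonic $k$-means. Their experiments favored exponents $k>2$. They asked how $k$ should be chosen, and whether the theory of the biharmonic distance extends to other exponents.

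Their theorems show that sparse cuts contain long edges, but they do not bound the sparsity of the clusters that $k$-means selects. We prove such bounds and show that they cannot be improved. The obstruction is simple to describe:

> *For $k>1$, one very sparse cut can push a few nearby vertices so far from the rest that $k$-means spends a whole cluster on them.*

For instance, put a short path across a balanced cut. By the cut-edge formula, each of its edges has squared biharmonic distance of order $n$. Giving the path its own cluster can then save more than separating two other communities does.

### 1.1 Contributions

Throughout, $k$ is the exponent and $c$ is the number of clusters. Both are fixed. All results concern **global minimizers** of the $k$-means objective on connected graphs.

| | Effective resistance | Biharmonic | $k$-harmonic, $k>1$ |
|---|---|---|---|
| Sparsity of output, $c=2$ | $\rho^{1/2}$ | $\rho^{1/2}$ | $\rho^{1/2}$ |
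| Sparsity of output, $c\ge3$ | $\rho^{1/2}$ | $(n\rho^2)^{1/3}$ | $(n^{k-1}\rho^k)^{1/(k+1)}$ |
| Approximation ratio, $c\ge3$ | $n^{1/2}$ | $n^{2/3}$ | $n^{k/(k+1)}$ |
| Edges tolerated between $c\ge3$ linear-size expanders | $o(n)$ | $o(n^{1/2})$ | $o(n^{1/k})$ |

*Table 1: Guarantees, up to constants, for unweighted bounded-degree graphs that have a $c$-clustering of sparsity $\rho$. Sparsity is also trivially $O(1)$. We prove that all entries outside the first row and the first column are tight.*

**Sparse Cuts.** We bound the sparsity of the output in terms of $n$, the maximum degree, and the best possible sparsity (Theorem 4.1). No eigenvalue gap is assumed. For $1\le k\le2$ the edge weights are arbitrary, and for $k>2$ they must be at least 1.

**Tight Examples.** For $k>1$ and $c\ge3$, one construction matches this bound in all three parameters (Theorem 5.2). It applies to graphs with weights at least 1 and maximum degree up to a small multiple of $n$. For $k>2$, it also shows that no guarantee is possible without a lower bound on the weights (Corollary 5.5).

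**Cluster Recovery.** We give a separation condition under which planted clusters are approximately recovered (Theorem 4.3). For $k>1$ and $c\ge3$ expanders, the condition is sharp (Corollary 5.4).

### 1.2 Related work

**Biharmonic Distance.** Yen et al. (2005) proposed $k$-means with effective resistance, and Black et al. (2024) extended it to other exponents. Later work studies distance queries (Pan et al., 2025), network design (Zhou & Zhang, 2026), and positional encodings (Flora et al., 2026). We know of no earlier worst-case analysis of $k$-harmonic $k$-means for $k>1$.

**Spectral Clustering.** Cheeger's inequality (see Chung, 1997) and its higher-order version (Lee et al., 2014) give square-root guarantees using rounding procedures other than $k$-means. Peng et al. (2017) and Macgregor & Sun (2022) analyze $k$-means on the bottom $c$ eigenvectors of the normalized Laplacian. They assume that the next eigenvalue is large relative to the optimal conductance, and for fixed $c$ a large constant ratio suffices. Our examples show that $k$-harmonic $k$-means can fail at ratio $\Omega(n^{1-1/k})$. Guattery & Miller (1998) and Nadler & Galun (2006) give bad examples for other spectral methods. The latter also exploit structure at different scales.

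**The *k*-Means Objective.** The formula for the cost of a merge is classical and underlies the method of Ward (1963). Telgarsky & Vattani (2010) observed that stability under moving one point leaves an empty margin between clusters. Our Lemma 3.2 applies this idea to many points at once. The proof of Theorem 4.3 compares partitions through their projection matrices, as in Bach & Jordan (2003), and follows the outline of Peng et al. (2017). Its additional ingredient is Lemma 2.2(3).

### 1.3 Overview of the Paper

Section 2 fixes notation. Section 3 connects optimal clusterings to electrical flows. Section 4 states the guarantees, and Section 5 gives the matching examples. All proofs are in the appendices.

## 2 Background

Let $G=(V,E,w)$ be a connected weighted graph with $n$ vertices and maximum weighted degree $d$. Fix a real $k\ge1$ and an integer $c$ with $2\le c<n$. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide positive constants that depend only on $k$ and $c$, and on the degree bound when we speak of bounded degree.

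The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $x_1,\dots,x_n$. Write $\mathcal E(y)=y^TLy$, and let $y_S$ be the mean of $y$ over a set $S$. A set $T$ has ***spectral gap*** at least $\mu$ if, for every $y$, the edges inside $T$ contribute at least $\mu\sum_{v\in T}(y(v)-y_T)^2$ to $\mathcal E(y)$.

**Sparsity.** A ***c-clustering*** $\mathcal S$ is a partition of $V$ into $c$ nonempty sets. Let $w(S,T)$ be the total weight of the edges between $S$ and $T$. The ***sparsity*** of $\mathcal S$ and the best possible sparsity are
$$\theta(\mathcal S)=\max_{S\in\mathcal S}\frac{w(S,V\setminus S)}{|S|},\qquad \rho_c=\min_{\mathcal S}\theta(\mathcal S).$$
Using the isoperimetric ratio of Black et al. instead changes these by a factor of at most 2. If $y$ is constant on each cluster of $\mathcal S$, then $(a-b)^2\le2a^2+2b^2$ gives
$$\mathcal E(y)\le2\theta(\mathcal S)\|y\|^2.\tag{1}$$
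In particular, $\lambda_c\le2\rho_c$.

**The *k*-Means Objective.** Let $K=(L^+)^k$ and $p_v=K^{1/2}1_v$, so that $H^{(k)}_{uv}=\|p_u-p_v\|$. Let $p_S$ be the centroid of $S$. A $c$-clustering is ***optimal*** if it minimizes
$$\operatorname{cost}(\mathcal S)=\sum_{S\in\mathcal S}\sum_{v\in S}\|p_v-p_S\|^2.$$
Let $P_{\mathcal S}$ be the orthogonal projection onto the vectors that are constant on each cluster, and let $\operatorname{var}_{\mathcal S}(y)=\|y-P_{\mathcal S}y\|^2$.

**Lemma 2.1** (Properties of the cost).

1. *$\operatorname{cost}(\mathcal S)=\sum_{i\ge2}\lambda_i^{-k}\operatorname{var}_{\mathcal S}(x_i)$.*
2. *Merging two clusters $S$ and $T$ increases the cost by*
$$g(S,T):=\frac{|S||T|}{|S|+|T|}\|p_S-p_T\|^2\ \ge\ |S|\,\|p_S-p_{S\cup T}\|^2.$$
3. *If $\mathcal S$ is optimal, $\mathcal R$ is any $c$-clustering, and $2\le j<n$, then*
$$\sum_{i=2}^j\lambda_i^{-k}\operatorname{var}_{\mathcal S}(x_i)\le\sum_{i=2}^j\lambda_i^{-k}\operatorname{var}_{\mathcal R}(x_i)+c\lambda_{j+1}^{-k}.$$

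**Flows Across Level Sets.** View $y\in\mathbb R^V$ as a vector of potentials. The ***flow across level t*** is
$$F_y(t)=\sum_{\substack{\{u,v\}\in E\\ y(u)>t\ge y(v)}}w_{uv}\,(y(u)-y(v))=\sum_{u:\,y(u)>t}(Ly)(u)\le\tfrac12\|Ly\|_1.\tag{2}$$
The inequality holds because the entries of $Ly$ sum to zero.

**Lemma 2.2** (Properties of eigenvectors). *Let $x$ be a unit eigenvector of $L$ with eigenvalue $\lambda>0$. Let $\varphi=\lambda\sqrt n$.*

1. *$\max x-\min x\ge1/\sqrt n$.*
2. *$w_{uv}|x(u)-x(v)|\le\varphi$ for every edge $\{u,v\}$.*
3. *If $T$ has spectral gap at least $\mu>0$, then $\sum_{v\in T}(x(v)-x_T)^2\le(\varphi/\mu)^2$ and $\max_Tx-\min_Tx\le\varphi/\mu$.*

Both lemmas are proved in Appendix A.

## 3 Optimal Clusterings and Electrical Flows

Let $\mathcal S$ be an optimal $c$-clustering. Let $M$ be the minimum of $g(S,T)$ over distinct clusters $S,T\in\mathcal S$. Our first lemma shows that no merge is cheap.

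**Lemma 3.1.**

1. *$M\ge c^{-2}(2\rho_c)^{-k}$.*
2. *If all edge weights are at least 1, then $\lambda_2\gtrsim\min\{1/n,\ (n^2M)^{-1/(k+1)}\}$.*

Now fix distinct clusters $S,T\in\mathcal S$ and put
$$m=\frac{|S||T|}{|S|+|T|},\qquad z=\frac{1_S}{|S|}-\frac{1_T}{|T|},\qquad D^2=z^TKz=\|p_S-p_T\|^2.$$
Then $mD^2\ge M>0$. Define the ***separating potential***
$$h(v)=\frac1{D^2}\Big\langle p_v-\frac{p_S+p_T}2,\ p_S-p_T\Big\rangle.$$
It satisfies $h_S=1/2$, $h_T=-1/2$, and $Lh=LKz/D^2$.

Optimality prevents many vertices from having $h$ close to zero. As a result, many edges between $S$ and $T$ force a large flow.

**Lemma 3.2.** *Let $W=w(S,T)$. Then*
$$F_h(0)\ge\frac{W\max\{W/d,\,1\}}{128\,m}.$$

On the other hand, the total flow available is limited.

**Lemma 3.3.** *If $1\le k\le2$, then $\|Lh\|_1^k\lesssim n^{k-1}/D^2$. If $k\ge2$, then $\|Lh\|_1^2\le n\lambda_2^{2-k}/D^2$.*

Appendix B proves these three lemmas.

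## 4 Optimal Clusterings and Sparse Cuts

Comparing the two bounds on the flow gives our main guarantee. Writing $X=n^{k-1}\rho^k$, define
$$\Phi_k(n,d,\rho)=\begin{cases}(dX)^{1/(k+1)}&\text{if }1\le k\le2,\\[2pt] d^{1/3}\max\{X^{1/3},\,X^{1/(k+1)}\}&\text{if }k>2.\end{cases}$$

**Theorem 4.1.** *Let $G$ be a connected weighted graph and let $k\ge1$. If $k>2$, assume that all edge weights are at least 1. Then every optimal $c$-clustering $\mathcal S$ satisfies*
$$\theta(\mathcal S)\lesssim\min\{d,\ \Phi_k(n,d,\rho_c)\}.$$

For effective resistance this is the Cheeger-type bound $\sqrt{d\rho_c}$. For the biharmonic distance it is $(dn\rho_c^2)^{1/3}$. With only two clusters, the dependence on $n$ disappears for every exponent. This is why our examples need $c\ge3$.

**Theorem 4.2.** *Let $G$ be a connected weighted graph and let $k\ge1$. Every optimal 2-clustering $\mathcal S$ satisfies $\theta(\mathcal S)\le32\sqrt{d\rho_2}$.*

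### 4.1 Application: Cluster Recovery

When the graph has well-connected communities, we can also ask whether they are found.

**Theorem 4.3.** *Let $G$ and $k$ be as in Theorem 4.1. Let $\mathcal T$ be a $c$-clustering whose clusters have spectral gap at least $\mu>0$. Put $\nu=\mu^k$ if $k\le2$, and $\nu=\min\{\mu^2,\mu^k\}$ if $k>2$. There is a constant $C=C(k,c)$ such that, if*
$$\varepsilon:=C\,n^{k-1}\theta(\mathcal T)^k/\nu<1,$$
*then the clusters of every optimal $c$-clustering can be labeled $\{S_T:T\in\mathcal T\}$ so that $|S_T\triangle T|\le\varepsilon|T|$ for all $T$.*

Appendix C proves the theorems of this section.

## 5 Tight Examples

In this section, $k>1$ and $c\ge3$. We use the standard fact that there is an absolute constant $\gamma>0$ such that, for every sufficiently large even $N$, some unweighted 3-regular graph $G_0$ on $N$ vertices has spectral gap at least $\gamma$ (see, e.g., Friedman, 2008).

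**The Construction.** The parameters are $N$, integers $s\ge1$ and $\ell\ge0$, and reals $\delta,\eta\in(0,1]$. Fix a root vertex of $G_0$ and a set $Z$ of $\lceil\eta N\rceil$ of its vertices.

1. Take $c$ copies of $G_0$, on vertex sets $V_0,V_1,\dots,V_{c-1}$.
2. For each vertex of $Z$, join its copies in $V_1,\dots,V_{c-1}$ pairwise by edges of weight $\omega=\min\{1,\eta N\}$.
3. Attach a path $v_0,v_1,\dots,v_{s+\ell}$ at the root $v_0$ of $V_0$. Its first $s$ edges have weight 1, and its other $\ell$ edges have weight $\delta$.
4. Join $v_{s+\ell}$ to the root of each of $V_1,\dots,V_{c-1}$ by an edge of weight $\delta$.

The maximum degree is at most $c+2$, and $\eta N\le\omega|Z|\le2\eta N$. The ***planted clustering*** consists of $V_1,\dots,V_{c-1}$ and the union of $V_0$ with the path. Its sparsity is $O(\eta+\delta/N)$.

**Lemma 5.1.** *Let $R=s+(\ell+1)/\delta$ and $J=N^{k-1}s^3R^{k-2}$. There is a constant $C_0=C_0(k,c)$ with the following property. If*
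$$\text{(i) }\ C_0\le s\le N/C_0,\qquad\text{(ii) }\ \ell R^2\le s^3/C_0,\qquad\text{(iii) }\ J\ge C_0\max\{1/\eta,\,s^2\}^k,$$
*then every optimal $c$-clustering has a cluster $S$ with $|S|<1000s$ and $w(S,V\setminus S)\ge1$.*

Suitable choices of the parameters show that Theorem 4.1 is tight.

**Theorem 5.2.** *Let $k>1$ and $c\ge3$. There is a constant $C=C(k,c)$ with the following property. Let $N$ be even, $1\le b\le N/C$, and $\rho\ge1/N$. Then there is a connected graph with all weights at least 1, $n\asymp N$, $d\le(c+2)b$, and $\rho_c\lesssim\rho$, in which every optimal $c$-clustering $\mathcal S$ satisfies*
$$\theta(\mathcal S)\gtrsim\min\{b,\ \Phi_k(N,b,\rho)\}.$$
*If $b=1$, the graph is unweighted.*

The assumption $\rho\ge1/N$ loses nothing up to constants, since a connected graph with weights at least 1 has $\rho_c\ge1/n$.

**Corollary 5.3.** *Let $k>1$ and $c\ge3$. Over connected unweighted graphs with at most $n$ vertices and degree at most $c+2$, the largest ratio $\theta(\mathcal S)/\rho_c$ attained by an optimal $c$-clustering is $\asymp n^{k/(k+1)}$.*

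**Corollary 5.4.** *Let $k>1$ and $c\ge3$. Consider connected unweighted graphs made of $c$ clusters, each with $\Omega(n)$ vertices and spectral gap $\Omega(1)$, joined by $q$ edges. If $q=o(n^{1/k})$, then every optimal $c$-clustering agrees with these clusters on all but $o(n)$ vertices. Conversely, there are arbitrarily large such graphs, with bounded degree and $q=O(n^{1/k})$, in which every optimal $c$-clustering has a cluster of $O(1)$ vertices.*

**Corollary 5.5.** *Let $k>2$ and $c\ge3$. There are constants $n_0$ and $\theta_0>0$ with the following property. For every $\varepsilon>0$, some connected weighted graph on $n_0$ vertices has $d\le c+2$ and $\rho_c\le\varepsilon$, while every optimal $c$-clustering has sparsity at least $\theta_0$.*

The proofs are in Appendix D.

**Low-Rank Approximation.** Black et al. also cluster with the rank-$r$ $k$-harmonic distance, which keeps only the terms $i\le r+1$ in Lemma 2.1(1). The proof of Lemma 5.1 uses optimality only through Lemma 2.1(3) with $j=2$, and the proof of that inequality is unchanged by truncation. Hence all the lower bounds in this section hold for every rank $r\ge1$.

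## 6 Conclusion

For every fixed $k>1$ and $c\ge3$, we found matching upper and lower bounds on the sparsity of optimal $k$-harmonic $k$-means clusterings. On unweighted bounded-degree graphs, the worst-case guarantee gets strictly weaker as $k$ grows. With arbitrary weights, it disappears immediately after the biharmonic distance.

These results do not contradict the experiments of Black et al., which use particular datasets and run $k$-means from random initial centroids. It remains open how to weigh any advantage that a large $k$ gives to such heuristics against the loss proved here. We also did not determine the best dependence on $c$, or the best dependence on the degree within simple unweighted graphs.

## A Proofs from Section 2

**Proof of Lemma 2.1.**

1. The coordinate of $p_v$ along $x_i$ is $\lambda_i^{-k/2}x_i(v)$. Sum the cost one coordinate at a time.

2. The increase is $|S|\|p_S-p_{S\cup T}\|^2+|T|\|p_T-p_{S\cup T}\|^2$. Substituting $p_{S\cup T}=(|S|p_S+|T|p_T)/(|S|+|T|)$ shows that this equals $g(S,T)$.

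3. For a $c$-clustering with projection $P$, the terms $i>j$ of the cost sum to
$$\sum_{i>j}\lambda_i^{-k}-\sum_{i>j}\lambda_i^{-k}\|Px_i\|^2.$$
The first sum does not depend on the clustering. The second lies in $[0,c\lambda_{j+1}^{-k}]$, because $\sum_i\|Px_i\|^2=c$. Now use $\operatorname{cost}(\mathcal S)\le\operatorname{cost}(\mathcal R)$. ∎

**Proof of Lemma 2.2.**

1. The vector $x$ has mean zero and has an entry of absolute value at least $1/\sqrt n$.

2. By (2), $F_x(t)\le\lambda\|x\|_1/2\le\varphi/2$ for all $t$. If $x(u)>x(v)$, then $w_{uv}(x(u)-x(v))$ is one of the nonnegative terms of $F_x(x(v))$.

3. Let $\Sigma=\sum_{v\in T}(x(v)-x_T)^2$, and let $[a,b]$ be the range of $x$ on $T$. Then $b-a\le\sqrt{2\Sigma}$. Let $\bar x=\min\{b,\max\{a,x\}\}$, which agrees with $x$ on $T$. We have
$$\mu\Sigma\le\mathcal E(\bar x)\le\sum_{\{u,v\}\in E}w_{uv}|x(u)-x(v)|\,|\bar x(u)-\bar x(v)|=\int_a^bF_x(t)\,dt\le\frac\varphi2\sqrt{2\Sigma}.$$
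Thus $\sqrt{2\Sigma}\le\varphi/\mu$, which gives both claims. ∎

## B Proofs from Section 3

**Proof of Lemma 3.1.** Merge a pair of clusters attaining $M$, and call the resulting $(c-1)$-clustering $\mathcal Q$. Splitting a cluster of $\mathcal Q$ in two produces a $c$-clustering, so by optimality it saves at most $M$. By Lemma 2.1(2),
$$|A|\,\|p_A-p_Q\|^2\le M\qquad\text{whenever }\emptyset\ne A\subseteq Q\in\mathcal Q.\tag{3}$$

*Item 1.* Let $\mathcal T$ attain $\rho_c$. By counting dimensions, there is a unit vector $y$ that is constant on each cluster of $\mathcal T$ and orthogonal to $1_Q$ for all $Q\in\mathcal Q$. In particular, $y\perp1$. Jensen's inequality and (1) give
$$y^TKy\ge\mathcal E(y)^{-k}\ge(2\rho_c)^{-k}.$$
Let $A=Q\cap T$ range over the at most $c^2$ nonempty intersections with $Q\in\mathcal Q$ and $T\in\mathcal T$. Since $y$ sums to zero on each $Q$,
$$K^{1/2}y=\sum_Ay_A|A|\,(p_A-p_Q).$$
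By (3) and Cauchy–Schwarz, $\|K^{1/2}y\|\le\sqrt M\sum_A|y_A|\sqrt{|A|}\le c\sqrt M$. The two bounds on $y^TKy$ give Item 1.

*Item 2.* We may assume $\lambda_2\le1/(3cn)$. Let $x=x_2$ and $\varphi=\lambda_2\sqrt n$. The means $x_Q$ divide the range of $x$ into at most $c$ intervals. Let $I$ be the middle third of the longest one. By Lemma 2.2(1), both the length of $I$ and its distance from every $x_Q$ are at least $1/(3c\sqrt n)$.

The graph is connected and its weights are at least 1. So by Lemma 2.2(2), consecutive values of $x$ in sorted order differ by at most $\varphi$. The number of vertices with values in $I$ is therefore at least
$$\lfloor1/(3cn\lambda_2)\rfloor\ge1/(6cn\lambda_2).$$
Some $Q\in\mathcal Q$ contains a set $A$ of at least $1/(6c^2n\lambda_2)$ of these vertices. By (3),
$$M\ge|A|\,\lambda_2^{-k}(x_A-x_Q)^2\ge\frac1{54c^4n^2\lambda_2^{k+1}}.\qquad∎$$

**Proof of Lemma 3.2.** Let $A$ be a nonempty proper subset of $T$, and let $a=|A|$. Moving $A$ from $T$ to $S$ cannot lower the cost, so $g(A,S)\ge g(A,T\setminus A)$. Since $p_A-p_T=(1-a/|T|)(p_A-p_{T\setminus A})$, this says
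$$\Big(1-\frac a{|T|}\Big)\|p_A-p_S\|^2\ge\Big(1+\frac a{|S|}\Big)\|p_A-p_T\|^2.$$
We have $\|p_A-p_S\|^2-\|p_A-p_T\|^2=-2h_AD^2$. Projecting onto $p_S-p_T$ gives $\|p_A-p_S\|\ge|h_A-\frac12|D$ and $\|p_A-p_T\|\ge|h_A+\frac12|D$. Hence
$$-2h_A\ge\frac a{|T|}\Big(h_A-\frac12\Big)^2+\frac a{|S|}\Big(h_A+\frac12\Big)^2>0.\tag{4}$$
Taking $A$ to be a single vertex shows that $h<0$ on $T$. This also holds when $|T|=1$, since $h_T=-1/2$. By symmetry, $h>0$ on $S$.

For $0<t\le1/4$, let $A_t=\{v\in T:h(v)\ge-t\}$. This is a proper subset of $T$. If it is nonempty, then (4) gives $2t\ge|A_t|/(16m)$. In either case,
$$|A_t|\le32tm.$$
Choose $t=\max\{W/d,1\}/(64m)$. This is at most $1/4$, because $m\ge1/2$ and $W\le d\min\{|S|,|T|\}\le2dm$. If $W\le d$, then $A_t$ is empty. Otherwise $|A_t|\le W/(2d)$.

In both cases, the edges between $S$ and $T\setminus A_t$ have total weight at least $W/2$. Each of them crosses level zero with a potential drop of at least $t$. Thus $F_h(0)\ge Wt/2$. ∎

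**Proof of Lemma 3.3.** Recall that $Lh=LKz/D^2$, $z\perp1$, $\|z\|_1=2$, and $D^2=\sum_{i\ge2}\lambda_i^{-k}(z^Tx_i)^2$.

If $k\ge2$, the claim follows from
$$\|LKz\|_1^2\le n\sum_{i\ge2}\lambda_i^{2-2k}(z^Tx_i)^2\le n\lambda_2^{2-k}D^2.$$
If $k=1$, then $LKz=z$ and the claim is immediate.

If $1<k<2$, then
$$LKz=\frac1{\Gamma(k-1)}\int_0^\infty t^{k-2}e^{-tL}z\,dt.$$
The matrix $e^{-tL}$ is doubly stochastic, so $\|e^{-tL}z\|_1\le2$. Also $e^{-t\lambda}\le(t\lambda)^{-k/2}$, so $\|e^{-tL}z\|_1\le\sqrt n\,D\,t^{-k/2}$. Use the first bound below $\tau=(nD^2)^{1/k}$ and the second above it:
$$\|LKz\|_1\lesssim\tau^{k-1}+\sqrt n\,D\,\tau^{k/2-1}=2(nD^2)^{1-1/k}.$$
Divide by $D^2$ and raise to the power $k$. ∎

## C Proofs from Section 4

**Proof of Theorem 4.1.** The bound $\theta(\mathcal S)\le d$ is trivial. Let $\kappa=\min\{k,2\}$. Let $U=n^{k-1}$ if $k\le2$, and $U=n\lambda_2^{2-k}$ if $k>2$.

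Fix distinct clusters $S,T$ and put $\sigma=W/m$. Since $\max\{W/d,1\}\ge(W/d)^{1/\kappa}$, Lemma 3.2, inequality (2), and Lemma 3.3 give
$$\sigma^{\kappa+1}m/d\lesssim F_h(0)^\kappa\lesssim U/D^2.$$
Thus $\sigma^{\kappa+1}\lesssim dU/M$. As $m\le|S|$, summing over $T\ne S$ yields
$$\theta(\mathcal S)^{\kappa+1}\lesssim dU/M.$$

By Lemma 3.1(1), $n^{k-1}/M\lesssim X$, where $X=n^{k-1}\rho_c^k$. This proves the theorem for $k\le2$. For $k>2$, Lemma 3.1(2) gives
$$\frac UM\lesssim\max\Big\{\frac{n^{k-1}}M,\ \Big(\frac{n^{k-1}}M\Big)^{3/(k+1)}\Big\}\lesssim\max\{X,\ X^{3/(k+1)}\},$$
and taking cube roots finishes the proof. ∎

**Proof of Theorem 4.2.** Here $T=V\setminus S$, so $1_S-mz$ is a constant vector. The proof of Lemma 3.2 shows that $S=\{v:h(v)>0\}$.

Put $a_i=\sqrt m\,z^Tx_i$. Then $\sum_{i\ge2}a_i^2=1$ and $\sum_{i\ge2}\lambda_i^{-k}a_i^2=mD^2=M$. By (2), Jensen's inequality, and Lemma 3.1(1),
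$$F_h(0)=m\,z^TLh=\frac mM\sum_{i\ge2}\lambda_i^{1-k}a_i^2\le mM^{-1/k}\le8m\rho_2.$$
Lemma 3.2 now gives $(W/m)^2\le1024\,d\rho_2$. Finally, $\theta(\mathcal S)\le W/m$. ∎

**Proof of Theorem 4.3.** The gap assumption and Lemma 2.2(3) give, for $i\ge2$,
$$\operatorname{var}_{\mathcal T}(x_i)\le\min\{\lambda_i/\mu,\ cn\lambda_i^2/\mu^2\}.\tag{5}$$
We claim that
$$\lambda_i^{-k}\operatorname{var}_{\mathcal T}(x_i)\lesssim n^{k-1}/\nu.\tag{6}$$
For $k\le2$, take the geometric mean of the two bounds in (5), with exponents $2-k$ and $k-1$.

For $k>2$, apply Lemma 2.2 to $x_2$. It varies by at most $\lambda_2\sqrt n/\mu$ on each cluster, and by at most $\lambda_2\sqrt n$ on each edge. By connectivity, $1/\sqrt n\le c\lambda_2\sqrt n(1+1/\mu)$. Thus $\lambda_i\ge\lambda_2\gtrsim\min\{1,\mu\}/n$, and the second bound in (5) gives (6).

Every $y$ with $P_{\mathcal T}y=0$ satisfies $\mathcal E(y)\ge\mu\|y\|^2$. By Courant–Fischer, $\lambda_{c+1}\ge\mu$, so $\lambda_{c+1}^{-k}\le1/\nu$. Let $\mathcal S$ be optimal. By (6) and Lemma 2.1(3) with $j=c$, both $\mathcal R=\mathcal T$ and $\mathcal R=\mathcal S$ satisfy
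$$\sum_{i=2}^c\lambda_i^{-k}\operatorname{var}_{\mathcal R}(x_i)\lesssim n^{k-1}/\nu.$$
Let $\Pi$ be the projection onto the span of $x_1,\dots,x_c$. Since $\lambda_c\le2\theta(\mathcal T)$, both clusterings satisfy
$$\|P_{\mathcal R}-\Pi\|_F^2=2\sum_{i=2}^c\operatorname{var}_{\mathcal R}(x_i)\lesssim n^{k-1}\theta(\mathcal T)^k/\nu.$$
For a suitable $C$, the triangle inequality gives $\|P_{\mathcal S}-P_{\mathcal T}\|_F^2\le\varepsilon/2$.

For $T\in\mathcal T$, let $S_T$ be the union of the clusters of $\mathcal S$ that have more than half of their vertices in $T$. Then
$$|S_T\triangle T|=\sum_{S\in\mathcal S}\min\{|S\cap T|,|S\setminus T|\}\le2\sum_{S\in\mathcal S}\frac{|S\cap T||S\setminus T|}{|S|}=2\|(P_{\mathcal T}-P_{\mathcal S})1_T\|^2\le\varepsilon|T|.$$
As $\varepsilon<1$, the $c$ disjoint sets $S_T$ are all nonempty. Each is therefore a single cluster of $\mathcal S$. ∎

## D Proofs from Section 5

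### D.1 Proof of Lemma 5.1

The hidden constants in this proof do not depend on $C_0$, which we take sufficiently large. Condition (ii) and $R\ge s$ imply $\ell\le s$ and $\ell R\le s^2$. In particular, $n\asymp N$. Let $A=V_1\cup\dots\cup V_{c-1}$.

**Step 1: The second eigenvalue is isolated.** Let $Y$ be the space of vectors that sum to zero on $V_0$ and on $A$. It has codimension 2. Let $y\in Y$.

On $V_0$ we have $\sum_{v\in V_0}y(v)^2\le\mathcal E(y)/\gamma$. On the path, Cauchy–Schwarz bounds $(y(v_i)-y(v_0))^2$ by $s\,\mathcal E(y)$ for $i\le s$, and by $R\,\mathcal E(y)$ for $i>s$. Therefore
$$\sum_{v\notin A}y(v)^2\lesssim(s^2+\ell R)\,\mathcal E(y)\lesssim s^2\mathcal E(y).\tag{7}$$

On each $V_i$ with $i\ge1$, write $y=y_{V_i}+y'$. Then $\sum_{v\in A}y'(v)^2\le\mathcal E(y)/\gamma$. For each edge $\{u,v\}$ between $V_i$ and $V_j$,
$$(y_{V_i}-y_{V_j})^2\le3\big[(y(u)-y(v))^2+y'(u)^2+y'(v)^2\big].$$
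Multiply by $\omega\le1$ and sum over these $|Z|$ edges. This gives $\eta N(y_{V_i}-y_{V_j})^2\lesssim\mathcal E(y)$. The means $y_{V_1},\dots,y_{V_{c-1}}$ sum to zero, so $\sum_{v\in A}y(v)^2\lesssim\mathcal E(y)/\eta$.

Let $\mu_0$ be the minimum Rayleigh quotient of $L$ on $Y$. By Courant–Fischer and (iii),
$$\lambda_3^{-k}\le\mu_0^{-k}\lesssim J/C_0.\tag{8}$$

Next consider the vector that is $0$ on $V_0$, increases by $1/w_e$ along each path edge $e$, and equals $R$ on $A$. Its energy is at most $cR$. Its squared distance from the constant vectors is at least $NR^2/2$. Hence
$$\lambda_2\le2c/(NR).\tag{9}$$
Since $J=(NR)^k\cdot s^3/(NR^2)\le(NR)^k$, inequalities (8) and (9) give $\lambda_2<\mu_0$.

**Step 2: The second eigenvector is nearly linear on the path.** Let $x=x_2$, $\lambda=\lambda_2$, and $\varphi=\lambda\sqrt n$.

Exchanging two of the copies $V_1,\dots,V_{c-1}$ is an automorphism $\pi$ of the graph. The vector $x-x\circ\pi$ lies in $Y$ and in the $\lambda$-eigenspace. It is therefore zero, as $\lambda<\mu_0$. So $x$ has the same mean $\alpha$ on each of these copies. Let $\beta$ be its mean on $V_0$.

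By Lemma 2.2(3), the squared deviations of $x$ from these means sum to $O(\varphi^2)$ over the $c$ copies. Together with Lemma 2.2(2), this shows that the range of $x$ has length $O(R\varphi)$. Lemma 2.2(1) then gives $\lambda\gtrsim1/(NR)$. Combining this with (9),
$$\lambda\asymp\frac1{NR},\qquad\varphi\asymp\frac1{R\sqrt N},\qquad\|x\|_\infty\lesssim\frac1{\sqrt N}.\tag{10}$$

At most $2s$ vertices lie outside the copies. So $\|x\|=1$ and $x\perp1$ give
$$N\big((c-1)\alpha^2+\beta^2\big)=1-O(s/N),\qquad\sqrt N\,|(c-1)\alpha+\beta|=O(s/N).$$
By (i), it follows that $|\beta|\asymp1/\sqrt N$.

For $0\le i<s$, the only edge leaving $V_0\cup\{v_1,\dots,v_i\}$ is $\{v_i,v_{i+1}\}$. Summing $Lx=\lambda x$ over this set gives
$$x(v_i)-x(v_{i+1})=\lambda\Big(N\beta+\sum_{j=1}^ix(v_j)\Big)=\lambda N\beta\,\big(1+O(s/N)\big).$$
Put $u=(\beta1-x)/(\lambda N\beta)$, and note that $|\lambda N\beta|\asymp\varphi$. Then:

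- $u$ has mean $0$ on $V_0$ and a common mean $a$ on the other copies;
- its squared deviations from these means sum to $O(1)$;
- $u(v_i)=i+O(1+s^2/N)$ for $1\le i\le s$;
- $\|u\|_\infty\lesssim R$.

Define $f$ to be $a$ on $A$, to be $i$ at $v_i$ for $1\le i\le s$, and to be $0$ elsewhere. By (i) and (ii),
$$\|u-f\|^2\lesssim s+s^3(s/N)^2+\ell R^2\lesssim s^3/C_0.\tag{11}$$

**Step 3: Reduction to one dimension.** Let $\mathcal S$ be optimal and let $\mathcal R$ be any $c$-clustering. By Lemma 2.1(3) with $j=2$, followed by (8) and (10),
$$\operatorname{var}_{\mathcal S}(u)-\operatorname{var}_{\mathcal R}(u)\lesssim\frac{\lambda^k}{\lambda_3^k\,\varphi^2}\lesssim(NR)^{-k}\cdot\frac J{C_0}\cdot NR^2=\frac{s^3}{C_0}.$$
For any clustering, $\sqrt{\operatorname{var}(\cdot)}$ is 1-Lipschitz. So (11) gives
$$\sqrt{\operatorname{var}_{\mathcal S}(f)}\le\sqrt{\operatorname{var}_{\mathcal R}(f)}+O\big(\sqrt{s^3/C_0}\big).\tag{12}$$

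**Step 4: A small cluster is forced.** Let $\Delta(t)=\min\{|t|,|t-a|\}$ and $\Sigma=\sum_{i=1}^s\Delta(i)^2\le s^3$. Let $r=\lfloor s/5\rfloor\ge s/6$. Let $I=\{r+1,\dots,2r\}$ if $a\ge3r$, and $I=\{4r+1,\dots,5r\}$ otherwise. In both cases, $\Delta\ge r$ on $I$.

Make $\{v_i:i\in I\}$ one cluster. Form two more from $V_0$ and $A$, adding each remaining vertex to one of them according to whether its value of $f$ is closer to $0$ or to $a$. Since $c\ge3$, we can refine these three sets to a $c$-clustering $\mathcal R$. Refining does not increase the variance, so
$$\operatorname{var}_{\mathcal R}(f)\le\Sigma-r^3+r^3/12\le\Sigma-s^3/432.$$
For large $C_0$, inequality (12) then gives
$$\operatorname{var}_{\mathcal S}(f)\le\Sigma-s^3/500.\tag{13}$$

Suppose that every cluster $S\in\mathcal S$ meeting $\{v_1,\dots,v_s\}$ has at least $1000s$ vertices. Such a cluster has at least $999s$ vertices outside $\{v_1,\dots,v_s\}$, all with $f\in\{0,a\}$. Assign 999 of them to each $v_i\in S$ with $1\le i\le s$, using no vertex twice. As $\Delta$ is 1-Lipschitz, $v_i$ and its assigned vertices contribute at least
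$$\big(\Delta(i)-\Delta(f_S)\big)^2+999\,\Delta(f_S)^2\ge\tfrac{999}{1000}\Delta(i)^2$$
to $\operatorname{var}_{\mathcal S}(f)$. Summing over $i$ gives $\operatorname{var}_{\mathcal S}(f)\ge\Sigma-s^3/1000$, which contradicts (13).

So some cluster $S$ meets $\{v_1,\dots,v_s\}$ and has $|S|<1000s\le N$. It cannot contain all of $V_0$. The set $V_0\cup\{v_1,\dots,v_s\}$ is connected by edges of weight 1, so one of these edges leaves $S$. ∎

### D.2 Proof of Theorem 5.2

Let $X=N^{k-1}\rho^k\ge1/N$ and $\Phi=\Phi_k(N,b,\rho)$. The quantity $\Phi$ increases with $\rho$ and equals $b$ when $X=b^{\min\{k,2\}}$. By decreasing $\rho$ if necessary, we may assume $\Phi\le b$. Then $\rho\le b$.

Let $C_1$ be a constant much larger than $C_0$, and let $C$ be much larger than $C_1$. Use the construction with
$$\eta=\rho/b,\qquad s=\lceil C_1b/\Phi\rceil,$$
and with $\ell$ and $\delta\in[1/b,1]$ chosen below. Then multiply all weights by $b$.

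Scaling does not change the optimal clusterings. Since $\eta N\ge1/b$, all scaled weights are at least 1, and they all equal 1 when $b=1$. If Lemma 5.1 applies, every optimal clustering has sparsity at least $b/(1000s)\gtrsim\Phi$. The planted clustering has sparsity $O(\rho+b\delta/N)$. It remains to check conditions (i)–(iii) and the inequality $b\delta\le N\rho$.

For every $k>1$ we have $\Phi\ge(bX)^{1/(k+1)}\ge(b/N)^{1/(k+1)}$. Hence
$$C_1\le s\le2C_1N(b/N)^{k/(k+1)}.$$
This gives (i), and we can make $N/s$ as large as we wish by increasing $C$.

In both cases below, $R^{k-2}\ge s^{k-2}/2$. It follows that $J/s^{2k}\ge(N/s)^{k-1}/2\ge C_0$. So for (iii) it suffices to show
$$\eta^kJ=Xs^3R^{k-2}/b^k\ge C_0.$$

*Case $1<k\le2$.* Take $\ell=0$ and $\delta=\max\{1/s,1/b\}$. Then (ii) is trivial and $s\le R\le2s$. Since $\Phi^{k+1}=bX$,
$$\eta^kJ\ge Xs^{k+1}/(2b^k)\ge C_1^{k+1}/2.$$
Also $\Phi^{k+1}=bN^{k-1}\rho^k\le(N\rho)^{k+1}$. Hence $b\delta\le\max\{\Phi,1\}\le N\rho$.

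*Case $k>2$.* Let $\tau=\max\{1,X^{-1/(k+1)}\}$, so that $\Phi^3=bX\tau^{k-2}$. Take $\ell=\lceil\tau\rceil-1$ and $\delta=1/b$. Then $b\delta=1\le N\rho$ and $\max\{s,\tau b\}\le R\le s+2\tau b$. Therefore
$$\eta^kJ\ge\frac X{b^k}\cdot\frac{C_1^3b^3}{bX\tau^{k-2}}\cdot(\tau b)^{k-2}=C_1^3.$$
If $X\ge1$, then $\ell=0$ and (ii) is trivial. If $X<1$, then $s\ge C_1b^{2/3}\tau$, and so
$$\ell R^2\le2\tau s^2+8\tau^3b^2\le(2/C_1+8/C_1^3)\,s^3\le s^3/C_0.\qquad∎$$

### D.3 Proofs of the Corollaries

**Proof of Corollary 5.3.** For bounded degree, Theorem 4.1 gives $\theta(\mathcal S)\lesssim(n^{k-1}\rho_c^k)^{1/(k+1)}$. (When $n^{k-1}\rho_c^k\ge1$, this follows from $\theta(\mathcal S)\le d$.) Dividing by $\rho_c$ and using $\rho_c\ge1/n$ gives the upper bound.

For the lower bound, apply Theorem 5.2 with $b=1$, $N\asymp n$, and $\rho=1/N$. It gives $\rho_c\lesssim1/N$ and $\theta(\mathcal S)\gtrsim N^{-1/(k+1)}$. ∎

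**Proof of Corollary 5.4.** The given clusters have sparsity $O(q/n)$. Theorem 4.3 therefore applies with $\varepsilon=O(q^k/n)=o(1)$.

For the converse, use the construction with $s=\lceil C_0\rceil$, $\ell=0$, $\delta=1$, and $\eta=N^{1/k-1}$, and let $N$ be large. The graph is unweighted, and $O(N^{1/k})$ edges join the planted clusters. These clusters have spectral gap $\Omega(1)$. For the cluster containing the path, this follows from (7), whose proof uses only the edges inside that cluster and the condition $y_{V_0}=0$.

Here $R=s+1$, so $\eta^kJ=s^3(s+1)^{k-2}\ge C_0$. Also $J\to\infty$ with $N$. Thus Lemma 5.1 applies and gives a cluster of $O(1)$ vertices. ∎

**Proof of Corollary 5.5.** Fix $s=\lceil C_0\rceil$, $\ell=0$, and a sufficiently large even $N\ge C_0s$. Choose $\eta$ small in terms of $\varepsilon$, and then let $\delta\to0$. Since $k>2$, we have $J=N^{k-1}s^3(s+1/\delta)^{k-2}\to\infty$. So for small $\delta$, conditions (i)–(iii) hold and the planted clustering has sparsity at most $\varepsilon$. Lemma 5.1 gives the claim with $n_0=cN+s$ and $\theta_0=1/(1000s)$. ∎
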